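# On the Limits of Looping for Robust In-Context Learning with Task Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry et al. (2024a) proved that Looped Transformers trained for in-context linear regression are robust to shifts of the data covariance. Their looped model repeats one layer with symmetric weights. We determine how far this guarantee extends.

Consider a block of $k$ restricted linear attention layers in dimension $d$, looped to total depth $L$. Fix a condition number $\kappa\ge10$ and let $m=d\min\{k,d\}$. For $k=1$, two training tasks control the loss on all tasks within a factor of two. For every $k\ge2$ we show the following. (a) If $\log d\lesssim L\lesssim m$, then for *every* training distribution some model has exponentially small training loss and exponentially large loss on a task in the same spectral range. (b) At all larger depths, the same holds for every training set of at most $e^{cm}$ tasks. (c) Both thresholds have the right order: once $L\gtrsim m$, a set of $e^{O(m)}k\log(2L)$ random tasks excludes such models. A single looped layer also fails if its weights need not be symmetric. Finally, for a full range of isotropic training tasks, we exhibit exact global minimizers of the multilayer loss that diverge exponentially on a fixed test task.

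## 1 Introduction

Linear attention layers can solve regression problems in context by running preconditioned gradient descent (von Oswald et al., 2023; Ahn et al., 2023). Gatmiry et al. (2024a) studied this mechanism under *task diversity*, where one model must handle every data covariance with spectrum in $[\alpha,\beta]$.

They found that the architecture affects robustness. Their Theorem 6 gives a training distribution on $L$ tasks for which an optimal $L$-layer Transformer has exponentially large test loss. Their Theorem 7 shows that this cannot happen for a Looped Transformer if the training distribution is *right-spread-out*, meaning that each direction has variance near $\beta$ with some probability. The proof uses optimality only to bound the training loss, so it protects every model that fits the training distribution.

The comparison leaves two things open. The multilayer counterexample is trained on very few tasks, and richer data might repair it. The looped guarantee covers one symmetric layer, whereas looped models in practice often repeat a block of several layers (Geiping et al., 2025; Li, 2026). This leads to our question:

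*For a looped block of $k$ layers, how much depth and task diversity are needed before a small training loss guarantees a small loss on every task?*

The answer is governed by $m=d\min\{k,d\}$. The table summarizes it for fixed $\kappa=\beta/\alpha\ge10$ and $L\gtrsim\log d$. Corollary 2 gives the precise meaning.

| Model | Depth needed | Training tasks needed |
|---|---|---|
| One symmetric layer, looped | no requirement | at most $2$ |
| One general layer, looped | $\Theta(d)$ | $e^{\Theta(d)}$ |
| $k$ symmetric layers, looped, $2\le k\le d$ | $\Theta(dk)$ | $e^{\Theta(dk)}$ |
| Multilayer, no weight sharing | $\Theta(d^2)$ | $e^{\Theta(d^2)}$ |

In the last three rows, the upper bound on the number of tasks has an extra factor $k\log(2L)$. Our contributions are as follows.

- We sharpen the known guarantee for one symmetric layer. Two tasks suffice, and the test range need not be narrowed (Theorem 1).
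- Our main result is a lower bound against all training distributions. It applies as soon as the block has two layers or symmetry is dropped (Theorem 2).
- We give an explicit training distribution that matches the lower bound (Theorem 3). Under it, even models without weight sharing become robust at depth $O(d^2\kappa\log\kappa)$.
- We construct exact global minimizers that diverge for isotropic training distributions on all of $[\alpha,\beta]$, whenever $\kappa>3+2\sqrt2$ (Theorem 4).

### 1.1 Related work

**Task Diversity and Distribution Shift.** Raventós et al. (2023), Wu et al. (2024) and Lu et al. (2024) study how many pretraining tasks give good average performance. We ask for performance on every covariance. Zhang et al. (2024) show that one trained linear attention layer is sensitive to covariate shift. For one-layer models that solve linear systems, Cole et al. (2024) give a diversity condition for transfer and show that simultaneously diagonalizable training tasks admit non-robust minimizers. Theorem 4 is a relative of that observation in which the error grows exponentially with depth.

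Kalavasis et al. (2024) derive transfer bounds from anti-concentration of polynomials and apply them to one attention layer. Our upper bound follows this idea. Their constant grows like $(C\ell)^\ell$ in the degree $\ell$, which is too large for deep models.

**Looped Transformers.** Yang et al. (2024) study looped in-context learners empirically, and Gatmiry et al. (2024b) analyze their training. The results closest to ours are Theorems 6 and 7 of Gatmiry et al. (2024a). We know of no earlier robustness lower bound for these models that holds for all training distributions or identifies the dependence on the block size.

**Techniques.** Hiding a hard instance by a random rotation is standard in oracle complexity (e.g., Woodworth and Srebro, 2016). Our stability lemma is a passivity argument in the sense of Zames (1966). The upper bound uses the Nyström approximation (Williams and Seeger, 2001) and the Remez inequality of Brudnyi and Ganzburg (1973).

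## 2 Preliminaries

Throughout, $c,C>0$ denote absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural.

### 2.1 In-context Linear Regression

An instance consists of data $X\in\mathbb R^{d\times n}$, labels $y=X^\top w^*$ and a query $x_q$. We call $\Sigma=XX^\top$ its *task*. Tasks range over
$$\mathcal S=\{\Sigma:\alpha I\preceq\Sigma\preceq\beta I\},\qquad \kappa=\beta/\alpha .$$

### 2.2 Transformer Model

We use the restricted linear attention model from the robustness results of Gatmiry et al. (2024a), with the factor $1/n$ absorbed into the weights. A layer with weight $A\in\mathbb R^{d\times d}$ leaves the inputs unchanged and updates the label row by
$$(y^\top,\ y_q)\ \leftarrow\ (y^\top,\ y_q)-y^\top X^\top A\,(X,\ x_q).$$
Initially $y_q=0$, and the prediction is the final value of $-y_q$. By induction, the prediction error after layers $A_1,\dots,A_L$ is
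$${w^*}^\top(I-\Sigma A_1)\cdots(I-\Sigma A_L)\,x_q .$$

**Looped blocks.** A block $\mathbf A=(A_1,\dots,A_k)$ is repeated $L/k$ times, where $k$ divides $L$. Thus $k=1$ is the Looped Transformer of Gatmiry et al., and $k=L$ is the multilayer Transformer. We consider two classes:
$$\mathcal H_k=\{\mathbf A: A_t=A_t^\top,\ \beta^{-1}I\preceq A_t\preceq\alpha^{-1}I\},\qquad \mathcal H_k^+=\{\mathbf A:\|A_t\|\le\alpha^{-1}\}.$$
The class $\mathcal H_1$ is exactly the region in their Theorem 7.

### 2.3 Task Diversity & Robustness

As in that paper, we average the squared error over independent $w^*\sim N(0,\Sigma^{-1})$ and $x_q\sim N(0,\Sigma)$. With $N[A]=I-\Sigma^{1/2}A\Sigma^{1/2}$, the resulting loss is
$$\mathcal L^\Sigma(\mathbf A)=\big\|\big(N[A_1]\cdots N[A_k]\big)^{L/k}\big\|_F^2. \tag{1}$$
Predicting zero has loss $d$. For a training distribution $P$ on $\mathcal S$, put
$$\mathcal L^P=\mathbb E_{\Sigma\sim P}\,\mathcal L^\Sigma,\qquad \mathcal L^{\max}=\max_{\Sigma\in\mathcal S}\mathcal L^\Sigma .$$
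The latter is the largest test loss over all distributions on $\mathcal S$.

**Definition 1.** The *robustness constant* $\mathrm{Rob}_L(\mathcal H)$ is the infimum of the numbers $K$ for which some $P$ satisfies $\mathcal L^{\max}(\mathbf A)\le K\mathcal L^P(\mathbf A)$ for all $\mathbf A\in\mathcal H$.

## 3 On the Role of Block Size in the Robustness of Looped Transformers

### 3.1 Robustness of One Symmetric Layer

**Theorem 1 (Two tasks suffice).** *For all $A\in\mathcal H_1$, all $L$ and all $\Sigma\in\mathcal S$,*
$$\mathcal L^\Sigma(A)\le\mathcal L^{\alpha I}(A)+\mathcal L^{\beta I}(A).$$
*Hence $\mathrm{Rob}_L(\mathcal H_1)\le2$.*

The short proof, in Appendix A, uses monotonicity of eigenvalues. That argument is specific to powers of one symmetric matrix, and the next result shows that its conclusion is too.

### 3.2 Lower Bound for Every Training Distribution

**Theorem 2 (Looped blocks blow up out of distribution).** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge10$ and $d\ge C\log^2\kappa$. Let $\mathcal H=\mathcal H_k$ if $k\ge2$, and $\mathcal H=\mathcal H_1^+$ if $k=1$. Put*
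$$m=d\min\{k,d\},\qquad M=c\,(d+m/\kappa^3),$$
*and let $P$ be any distribution on $\mathcal S$.*

1. *Suppose that $L\le M$, or that $P$ is supported on at most $e^M$ tasks. Then there are $\mathbf A\in\mathcal H$ and a task $\alpha I\preceq\Sigma_0\preceq0.95\beta I$ such that*
$$\mathcal L^P(\mathbf A)\le Cd\,e^{-cL/\kappa},\qquad \mathcal L^{\Sigma_0}(\mathbf A)\ge e^{cL/\kappa}.$$
2. *For every $L$ and every $\Lambda$ with $d\le\Lambda\le e^{cL/\kappa}$, there is $\mathbf A\in\mathcal H$ such that*
$$\mathcal L^{\max}(\mathbf A)=\Lambda,\qquad \mathcal L^P(\mathbf A)\le Cd\,e^{-cL/\kappa}+\Lambda e^{-M}.$$

For $L\le M$, the distribution $P$ may have full support and be right-spread-out. The test task stays away from $\beta$, so slightly narrowing the test range, as Gatmiry et al. do, does not help. Moving mass $e^{-cL/(2\kappa)}$ to $\Sigma_0$ is an exponentially small Wasserstein shift, and it raises the loss to at least $e^{cL/(2\kappa)}$. The bound also passes to any larger class, including looped models with unrestricted attention.

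For $k=2$ the construction is simple. Take random orthonormal vectors $u,v$ and alternate the weights
$$\beta^{-1}(I+3uu^\top)\qquad\text{and}\qquad\beta^{-1}(I+3vv^\top).$$
Each layer overshoots in one direction, and the other layer damps the overshoot. If the task couples $u$ to $v$, the overshoots reinforce each other instead. A fixed task has such a coupling with probability only $e^{-\Omega(d)}$.

For larger $k$, we pass the error through $\Omega_\kappa(\min\{k,d\})$ random planes in turn. Divergence then requires coupling on a constant fraction of them, which has probability $e^{-\Omega_\kappa(m)}$. The proof is in Appendix B.

### 3.3 Matching Upper Bound

Let $r=\min\{2k,d\}$, and let $G$ be uniform on $\{G\in\mathbb R^{d\times r}:\|G\|\le1\}$. Define $P_k$ as the law of
$$\Sigma_G=\alpha I+(\beta-\alpha)GG^\top .$$

**Theorem 3 (Random low-rank tasks give robustness).** *Let $\kappa\ge10$ and $0<\gamma\le1$. For all $d,k,L$ and all $\mathbf A\in\mathcal H_k^+$,*
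$$\mathcal L^{\max}(\mathbf A)\le(\kappa/\gamma)^{Cm}\,e^{\gamma L}\,\mathcal L^{P_k}(\mathbf A). \tag{2}$$
*Moreover, let $0<\delta<1$ and draw at least $(\kappa/\gamma)^{Cm}k\log(2L/\delta)$ independent tasks from $P_k$. With probability at least $1-\delta$, their empirical distribution satisfies (2) in place of $P_k$, for all $\mathbf A\in\mathcal H_k^+$ simultaneously.*

The key observation is that following an eigenvector through the block involves only $k$ products with $\Sigma$. A task of the form $\Sigma_G$ can reproduce all of them. The proof is in Appendix C.

For example, gradient descent, with $A_t=\beta^{-1}I$, has loss at most $de^{-2L/\kappa}$ on every task. Take $\gamma=1/(2\kappa)$ in (2). Once $L$ exceeds a constant multiple of $m\kappa\log\kappa$, every model that fits $P_k$ as well as gradient descent has $\mathcal L^{\max}\le de^{-L/\kappa}$. This includes all global minimizers over $\mathcal H_k$ or $\mathcal H_k^+$.

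### 3.4 Thresholds for Depth and Task Diversity

**Corollary 1 (The robustness constant).** *Fix $\kappa\ge10$. Let $\mathcal H$ be $\mathcal H_k$ with $k\ge2$, or $\mathcal H_k^+$ with $k\ge1$. There are $c'\in(0,1)$ and $C'$, depending only on $\kappa$, such that for $d\ge C'$ and $L\ge C'\log d$,*
$$c'\min\{L,m\}\le\log\mathrm{Rob}_L(\mathcal H)\le C'm\log(1+L/m).$$

The two sides have the same order for $L=O(m)$. For larger $L$ they differ by a factor of order $\log(L/m)$.

Good models have losses that decay exponentially in $L$, so it is natural to ask when the training decay rate carries over to all tasks. We say that $P$ *$\gamma$-certifies* $\mathcal H$ if $\mathcal L^{\max}\le e^{\gamma L}\mathcal L^P$ on $\mathcal H$.

**Corollary 2 (Thresholds).** *In the setting of Corollary 1, fix $0<\gamma<c'$. There is $C''=C''(\kappa,\gamma)$ such that:*

1. *If $L\le m$, no distribution $\gamma$-certifies $\mathcal H$.*
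2. *For larger $L$ as well, no distribution on at most $e^{c'm}$ tasks $\gamma$-certifies $\mathcal H$.*
3. *If $L\ge C''m$, some distribution on at most $e^{C''m}k\log(2L)$ tasks $\gamma$-certifies $\mathcal H$.*

## 4 On the Robustness of Exact Global Minimizers

The models in Theorem 2 have exponentially small training loss, but they need not minimize it. For isotropic training tasks, exact minimization does not restore robustness either. Write $\vartheta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Theorem 4 (Global minimizers blow up under full-range training).** *Let $d\ge2$ and $\kappa>1$. Let $P$ be the law of $sI$, where $s$ has a density on $[\alpha,\beta]$ that is positive almost everywhere. There is a fixed $\Sigma_0\in\mathcal S$ with the following property. For every $L$, some $\mathbf A\in\mathcal H_L$ minimizes $\mathcal L^P$ over all real weights $A_1,\dots,A_L$ and satisfies*
$$\mathcal L^P(\mathbf A)\le4d\,\vartheta^{2L},\qquad \mathcal L^{\Sigma_0}(\mathbf A)\ge\big((1+\sqrt2)\,\vartheta\big)^{2L}e^{-o(L)} .$$
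*The test loss therefore diverges exponentially when $\kappa>3+2\sqrt2\approx5.83$.*

This replaces the $L$ tailored tasks in Theorem 6 of Gatmiry et al. by a continuum of tasks that does not depend on $L$. It covers the distribution $s\sim\mathrm{Unif}[1,8]$ from their experiments.

The minimizer applies the optimal step sizes in increasing order on one coordinate and in decreasing order on another. Isotropic tasks cannot detect the order, but a task that mixes the two coordinates can. For scalar steps, order is known to affect stability under noise (Agarwal et al., 2021). Here it changes the exact output. The proof is in Appendix D.

## 5 Conclusion

Weight sharing alone does not make a small training loss a guarantee of robustness. The dimension-free guarantee for one symmetric layer fails after adding one layer or dropping symmetry. What sharing does provide is a reduction, from $d^2$ to $dk$, in both the required depth and the exponent of the required number of tasks.

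We have not optimized the dependence on $\kappa$ or closed the logarithmic gap in Corollary 1 for $L\gg m$. Our lower bounds also concern what the training loss can guarantee. Whether gradient-based training avoids the bad models remains open.

# Appendix

Replacing $(\Sigma,A)$ by $(\Sigma/\beta,\beta A)$ preserves (1). We therefore assume $\beta=1$ and $\alpha=1/\kappa$.

## A Proof of Theorem 1

Let $a_i$ and $\lambda_i$ be the ordered eigenvalues of $A$ and $\Sigma^{1/2}A\Sigma^{1/2}$. The latter matrix has the same spectrum as $A^{1/2}\Sigma A^{1/2}$, which lies between $\alpha A$ and $\beta A$. Hence $\alpha a_i\le\lambda_i\le\beta a_i$. By convexity,
$$(1-\lambda_i)^{2L}\le(1-\alpha a_i)^{2L}+(1-\beta a_i)^{2L}.$$
Summing over $i$ proves the inequality. For the last claim, take $P$ uniform on $\{\alpha I,\beta I\}$. ∎

## B Lower Bound

In this section $\alpha\le0.1$. For a task $\Sigma$, put
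$$D=I-\Sigma,\qquad W=N[2I]=I-2\Sigma,\qquad \mu=(1-\alpha)^{1/4}\ge0.974 .$$
The matrices $D$ and $W$ commute with $\Sigma$ and have norm at most one. For $s\in[\alpha,1]$,
$$(1-s)/\mu\le(1-s)^{3/4}\le1-3s/4. \tag{3}$$
In particular $((1-s)/\mu)^2\le1-s$. Summing a geometric series in an eigenbasis of $\Sigma$ gives
$$\sum_{j\ge0}\mu^{-2j}\|\Sigma^{1/2}D^jx\|^2\le\|x\|^2\qquad\text{for all }x. \tag{4}$$

### B.1 Stability of alternating layers

Fix orthonormal vectors $u,v$, a strength $R\in[0,3]$ and a period $p\in\mathbb N\cup\{\infty\}$. A *run of length $\ell$* consists of $\ell$ layers that alternate between $I+Ruu^\top$ and $I+Rvv^\top$. An additional layer $2I$ is inserted after every $p$-th of these layers, and none is inserted if $p=\infty$.

Let $b_t=\Sigma^{1/2}u$ for odd $t$ and $b_t=\Sigma^{1/2}v$ for even $t$. Let $W_t=W$ if $p$ divides $t$, and $W_t=I$ otherwise. The run acts by
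$$x_t=W_t(D-Rb_tb_t^\top)x_{t-1},\qquad x_\ell=\Phi_\ell x_0 .$$
This is the reverse of the order in (1). For symmetric layers, reversal only transposes the product and does not change the loss.

We measure the coupling between $u$ and $v$ by
$$\Gamma_p(\Sigma;u,v)=\sum_{j\ge0}\mu^{-j}\sum_{i\in\{i_j,\,i_j+1\}}|u^\top\Sigma D^jW^iv|,\qquad i_j=\Big\lfloor\frac{j+1}{p}\Big\rfloor .$$

**Lemma 1 (Weak coupling implies stability).** *If $\Gamma_p\le1/30$, then $\|\Phi_\ell\|\le32\mu^\ell$ for all $\ell$ and all $R\in[0,3]$. If $\Gamma_\infty\le1/30$, then also $\|N[I+Ruv^\top]^\ell\|\le32\mu^\ell$.*

*Proof.* Write $W_{\tau:t}=W_\tau\cdots W_t$ and $z_t=\mu^{-t}b_t^\top x_{t-1}$. Unrolling the recursion gives
$$x_t=W_{1:t}D^tx_0-R\sum_{\tau=1}^tW_{\tau:t}D^{t-\tau}b_\tau\,\mu^\tau z_\tau. \tag{5}$$
Thus $z\in\mathbb R^\ell$ solves $(I+RK)z=g$, where $K$ is strictly lower triangular and
$$K_{t\tau}=\mu^{-(t-\tau)}\,b_t^\top W_{\tau:t-1}D^{t-\tau-1}b_\tau,\qquad g_t=\mu^{-t}\,b_t^\top W_{1:t-1}D^{t-1}x_0 .$$
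By (4), $\|g\|\le\|x_0\|/\mu$. Split $K=K^{\rm odd}+K^{\rm even}$ according to the parity of $t-\tau$.

*Odd differences.* These entries pair $u$ with $v$. Any $j+1$ consecutive integers contain $i_j$ or $i_j+1$ multiples of $p$. So the entries with $t-\tau=j+1$ are bounded in absolute value by $\mu^{-1}$ times the $j$-th term of $\Gamma_p$. Summing over subdiagonals gives $\|K^{\rm odd}\|\le\Gamma_p/\mu$.

*Even differences.* The matrix $K^{\rm even}$ is the direct sum of its restrictions to odd and to even indices. Expand $u$, respectively $v$, in an eigenbasis of $\Sigma$. Each restriction then becomes a convex combination of matrices $K_s$, for $s\in[\alpha,1]$, with entries
$$s(1-s)^{t-\tau-1}\mu^{-(t-\tau)}\,w_\tau\cdots w_{t-1},\qquad t-\tau=2,4,\dots$$
Here $w_t\in\{1,1-2s\}$ is the corresponding eigenvalue of $W_t$. We have $K_1=0$. For $s<1$,
$$K_s=\frac{s}{1-s}\,V(I-V)^{-1},$$
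where $V$ is the weighted shift with entries $V_{\tau+2,\tau}=\xi w_\tau w_{\tau+1}$ and $\xi=((1-s)/\mu)^2\in(0,1)$. In particular $\|V\|\le\xi$.

Let $y$ be a unit vector, and put $y'=V(I-V)^{-1}y$ and $a=y^\top y'$. We claim that $a\ge-\xi$. Since $y'=V(y+y')$, we have $\|y'\|^2\le\xi^2(1+2a+\|y'\|^2)$. Hence
$$(1-\xi^2)a^2\le(1-\xi^2)\|y'\|^2\le\xi^2(1+2a).$$
This gives $a\ge-1/2$ and $a^2\le\xi^2(1+a)^2$. If $a<0$, it follows that $|a|\le\xi$, which proves the claim. Consequently
$$y^\top K_sy\ge-\frac{s(1-s)}{\mu^2}\ge-\frac1{4\mu^2}.$$

*Combining the two parts.* For every unit vector $y$,
$$y^\top(I+RK)y\ge1-\frac3{4\mu^2}-\frac3{30\mu}\ge\frac1{10}.$$
Therefore $\|z\|\le10\|g\|\le10\|x_0\|/\mu$. Pair the sum in (5) with a unit vector and apply Cauchy–Schwarz and (4). This gives
$$\|x_\ell\|\le\mu^\ell\|x_0\|+3\mu^\ell\|z\|\le32\mu^\ell\|x_0\|.$$

For the second statement, use $x_t=(D-R\Sigma^{1/2}uv^\top\Sigma^{1/2})x_{t-1}$ and $z_t=\mu^{-t}v^\top\Sigma^{1/2}x_{t-1}$. Now every entry of $K$ pairs $u$ with $v$, so $\|K\|\le\Gamma_\infty/\mu$. The last step applies unchanged. ∎

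**Lemma 2 (Random directions are weakly coupled).** *Fix $\Sigma$, $p$ and a unit vector $u$. Let $v$ be uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. If $d\ge C\log^2\kappa$, then $\Pr[\Gamma_p>1/30]\le e^{-c_0d}$ for an absolute constant $c_0>0$.*

*Proof.* By (3),
$$\mu^{-j}\|\Sigma D^jW^i\|\le\max_{s\in[\alpha,1]}se^{-3sj/4}=O\Big(\frac{e^{-3j/(8\kappa)}}{j+1}\Big).$$
Since $\mathbb E|x^\top v|\le\|x\|/\sqrt{d'}$ for fixed $x$, we obtain $\mathbb E\Gamma_p=O(\log\kappa/\sqrt d)\le1/60$.

Write each absolute value in $\Gamma_p$ as a maximum over a sign. Then $\Gamma_p$ is a supremum of linear forms $u^\top\varphi(\Sigma)v$ with
$$|\varphi(s)|\le2s\sum_{j\ge0}(1-3s/4)^j=8/3 .$$
So $\Gamma_p$ is $8/3$-Lipschitz in $v$. By Lévy's inequality, a 1-Lipschitz function on this sphere exceeds its mean by $t$ with probability at most $2e^{-cd't^2}$ (Ledoux, 2001). The lemma follows. ∎

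### B.2 Expansion on an aligned task

Call $\Sigma$ *aligned* with $(u,v)$ if $u+v$ and $u-v$ are eigenvectors of $\Sigma$ with eigenvalues $0.95$ and $\alpha$. In that case, each layer matrix of Section B.1 preserves the plane $\mathrm{span}(u,v)$ and its orthogonal complement.

**Lemma 3 (Expansion).** *Let $R=3$ and let $\Sigma$ be aligned with $(u,v)$. On the plane $\mathrm{span}(u,v)$:*

1. *$N[I+3uu^\top]$ and $N[I+3vv^\top]$ have $|\det|\ge1.245$. The matrix $N[I+3uv^\top]$ has $|\det|\ge1.23$, and $W$ has $|\det|\ge0.72$.*
2. *A run of even length $\ell$ with $p=\infty$ stretches every vector by a factor of at least $(1+\alpha)^\ell/(3\ell)$.*

*Proof.* Use the basis $(u\pm v)/\sqrt2$. Put $\omega=1.5\sqrt{0.95\alpha}$ and $H=\mathrm{diag}(1,-1)$. Then
$$N_u:=N[I+3uu^\top]=\begin{pmatrix}-1.375&-\omega\\-\omega&1-2.5\alpha\end{pmatrix},\qquad N[I+3uv^\top]=\begin{pmatrix}-1.375&\omega\\-\omega&1+0.5\alpha\end{pmatrix}.$$
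Their determinants are $-1.375+1.3\alpha$ and $-1.375+1.45\alpha$. Also $N[I+3vv^\top]=HN_uH$ and $W=\mathrm{diag}(-0.9,\,1-2\alpha)$. This proves part 1.

The run in part 2 equals $Y^\ell$, where $Y=-HN_u$ has trace $2.375-2.5\alpha$ and determinant $1.375-1.3\alpha$. If the eigenvalues $\lambda_1,\lambda_2$ of $Y$ are not real, their modulus is at least $\sqrt{1.245}>1+\alpha$. If they are real, then
$$(\lambda_1-1)(\lambda_2-1)=1.2\alpha,\qquad(\lambda_1-1)+(\lambda_2-1)=0.375-2.5\alpha\in(0,1),$$
so both exceed $1+\alpha$.

Finally, $\|Y^{-1}\|\le\|Y\|_F/\det Y\le1.5$. The Schur triangular form of $Y^{-1}$ therefore gives
$$\|Y^{-\ell}\|\le(1+\alpha)^{-\ell}+1.5\,\ell(1+\alpha)^{-(\ell-1)}\le3\ell(1+\alpha)^{-\ell}.\qquad∎$$

### B.3 A random block

**Lemma 4.** *Under the hypotheses of Theorem 2, with $c$ small enough, there are blocks $\mathbf A(U,R)\in\mathcal H$, indexed by $U\in O(d)$ and $R\in[0,3]$, with the following properties. They are continuous in $R$, they satisfy $A_t(U,R)=UA_t(I,R)U^\top$, and:*

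1. *For every task, all layer matrices have norm at most $4$. When $R=0$, they have norm at most $1$.*
2. *For every $U$, some task $\alpha I\preceq\Sigma_U\preceq0.95I$ has $\mathcal L^{\Sigma_U}(\mathbf A(U,3))\ge e^{cL/\kappa}$.*
3. *For fixed $\Sigma\in\mathcal S$ and $R$, and Haar-distributed $U$,*
$$\Pr\big[\mathcal L^\Sigma(\mathbf A(U,R))>1024\,d\,e^{-cL/\kappa}\big]\le e^{-3M}.$$

*Proof.* Denote the columns of $U$ by $u_1,v_1,u_2,v_2,\dots$. Fix an even integer $\ell\in[C_0\kappa^2,2C_0\kappa^2]$. For a large enough absolute constant $C_0$, every $\ell'\ge\ell$ satisfies
$$32\mu^{\ell'}\le e^{-\ell/(8\kappa)},\qquad\frac{(1+\alpha)^{\ell'}}{3\ell'}\ge32\kappa^2e^{(\ell'+1)/(2\kappa)}. \tag{6}$$
This follows from $\mu\le e^{-1/(4\kappa)}$, $1+\alpha\ge e^{0.95/\kappa}$ and $\ell'/\kappa\ge C_0\kappa$.

All symmetric weights below lie between $I$ and $4I$, and between $I$ and $2I$ when $R=0$. The only other weight is $I+Ru_1v_1^\top$. Membership in $\mathcal H$ and property 1 follow.

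**Short blocks: $k<6\ell$.** We use only the pair $(u_1,v_1)$.

- For $k=1$, take the weight $I+Ru_1v_1^\top$, and set $p=\infty$.
- For even $k$, take a run of length $k$ with $p=\infty$.
- For odd $k\ge3$, take a run of length $k-1$ with $p=k-1$. Its last layer is $2I$.

Let $\Sigma_U$ be aligned with $(u_1,v_1)$ and equal to $\alpha I$ on the complement. By Lemma 3, the block has $|\det|\ge1.03^k$ on the plane. For odd $k\ge3$ this uses $1.245^2\cdot0.72>1.03^3$. Every $2\times2$ matrix $B$ satisfies $\|B\|_F^2\ge2|\det B|$, so the loss is at least $1.03^L$. This proves property 2.

For $k\ge2$, the whole looped model is a single run of length at least $2L/3$. By Lemmas 1 and 2, in all three cases,
$$\mathcal L^\Sigma\le1024\,d\,\mu^{4L/3}\le1024\,d\,e^{-L/(3\kappa)}$$
except with probability $e^{-c_0d}$. Here $m/\kappa^3=O(d)$, so property 3 holds for small $c$.

**Long blocks: $k\ge6\ell$.** The interval $[k/(2\ell+1),\,k/(\ell+1)]$ has length at least $k/(3\ell)\ge2$. Choose an integer $J$ in it with $J\equiv k\pmod2$. Then $J\ge k/(3\ell)$, and we can write
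$$k=\sum_{j=1}^J(\ell_j+1)\qquad\text{with even }\ell_j\in[\ell,2\ell].$$

Let $r=\min\{J,\lfloor d/4\rfloor\}$. For $i\le r$, let $E_i=(u_i\ \ v_i)\in\mathbb R^{d\times2}$, and let $\Pi_i=E_iE_i^\top$ be the projection onto the $i$-th plane. Define the *transfer weight* from plane $i$ to plane $i'$ by
$$T_{ii'}=I+\tfrac12(E_i+E_{i'})(E_i+E_{i'})^\top\quad(i\ne i'),\qquad T_{ii}=2I .$$
It lies between $I$ and $2I$, so $\|N[T_{ii'}]\|\le1$ for every task.

For $1\le j\le J$, let $\pi(j)\in\{1,\dots,r\}$ be congruent to $j$ modulo $r$, and set $\pi(0)=\pi(J)$. The block consists of $J$ segments. Segment $j$ is the layer $T_{\pi(j-1)\pi(j)}$ followed by a run of length $\ell_j$, with $p=\infty$, on the pair $(u_{\pi(j)},v_{\pi(j)})$.

*Property 2.* Let $\Sigma_U$ be aligned with all $r$ pairs and equal to $\alpha I$ on the complement. Then $\Sigma_UE_i=E_iS$ for a single $2\times2$ matrix $S$ with eigenvalues $0.95$ and $\alpha$. The matrix $E_{i'}^\top N[T_{ii'}]E_i$ equals $-S/2$ if $i\ne i'$, and $I-2S$ if $i=i'$. In both cases its singular values are at least $\alpha/2$.

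Define the cones
$$\mathcal C_i=\{x:\|x-\Pi_ix\|\le(\alpha/4)\|\Pi_ix\|\}.$$
Consider segment $j$, with $i=\pi(j-1)$ and $i'=\pi(j)$. Let $x\in\mathcal C_i$ with $\|\Pi_ix\|=1$. The transfer layer maps $x$ to a vector $x'$ with
$$\|x'\|\le2,\qquad\|\Pi_{i'}x'\|\ge\alpha/2-\alpha/4=\alpha/4 .$$
The run acts as the contraction $D^{\ell_j}$ on the complement of plane $i'$. By Lemma 3 and (6), its output $x''$ satisfies
$$\|x''-\Pi_{i'}x''\|\le2,\qquad\|\Pi_{i'}x''\|\ge8\kappa\,e^{(\ell_j+1)/(2\kappa)} .$$
In particular $x''\in\mathcal C_{i'}$. Start from a unit vector in plane $\pi(0)$ and iterate over all segments of all loops. The final vector has norm at least $e^{L/(2\kappa)}$, so the loss is at least $e^{L/\kappa}$.

*Property 3.* Fix $\Sigma$, and call plane $i$ *bad* if $\Gamma_\infty(\Sigma;u_i,v_i)>1/30$. Given the preceding columns of $U$, the vector $v_i$ is uniform on the sphere of a subspace of dimension $d-2i+1\ge d/2$. By Lemma 2, any $b$ prescribed planes are therefore all bad with probability at most $e^{-c_0db}$.

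Set $\eta=1/(100\kappa)$ and $b=\lceil\eta r\rceil$. Since $d\ge C\log^2\kappa$,
$$\Pr[\text{at least }b\text{ planes are bad}]\le\binom rbe^{-c_0db}\le(e/\eta)^be^{-c_0db}\le e^{-c_0db/2}.$$
We have $r=\Omega(\min\{k,d\}/\kappa^2)$ and $b\ge1$, so $db=\Omega(d+m/\kappa^3)$. The probability is thus at most $e^{-3M}$ for small $c$.

Outside this event, fewer than $\eta r$ planes are bad. Each plane carries at most $\lceil J/r\rceil\le2J/r$ runs, so at most $2\eta J$ segments have their run on a bad plane. Each such segment has norm at most $3^{2\ell}$. Every other segment has norm at most $e^{-\ell/(8\kappa)}$, by Lemma 1 and (6). The logarithm of the norm of the block is therefore at most
$$J\ell\Big(4\eta\log3-\frac{1-2\eta}{8\kappa}\Big)\le-\frac{J\ell}{16\kappa}\le-\frac k{48\kappa}.$$
Hence $\mathcal L^\Sigma\le de^{-L/(24\kappa)}$. ∎

### B.4 Proof of Theorem 2

*Part 1.* Take $R=3$ in Lemma 4. Property 2 supplies the test task for every $U$, so it remains to choose $U$ with small training loss.

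If $P$ has at most $e^M$ atoms, a union bound gives a $U$ for which the loss is at most $1024\,de^{-cL/\kappa}$ on every atom.

If $L\le M$, property 1 bounds the loss by $d\,16^L$. Property 3 and Fubini's theorem give
$$\mathbb E_U\,\mathcal L^P(\mathbf A(U,3))\le1024\,de^{-cL/\kappa}+d\,16^Le^{-3M}\le1025\,de^{-cL/\kappa},$$
because $16^Le^{-3M}\le e^{-L/5}$ and we may assume $c\le1$. Some $U$ does at least as well as the average.

*Part 2.* The set $\mathcal S$ is compact and invariant under rotations. So $\mathcal L^{\max}(\mathbf A(U,R))$ is independent of $U$ and continuous in $R$. It is at most $d$ at $R=0$ and at least $e^{cL/\kappa}$ at $R=3$. Choose $R$ at which it equals $\Lambda$. Then
$$\mathbb E_U\,\mathcal L^P(\mathbf A(U,R))\le1024\,de^{-cL/\kappa}+\Lambda e^{-3M},$$
and again some $U$ does at least as well. ∎

## C Upper Bound

We use two classical facts. Here $T_\ell$ is the Chebyshev polynomial of degree $\ell$.

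**Chebyshev's inequality.** Let $g$ be a real polynomial of degree at most $\ell$ with $g(0)=1$. Then $|g|\ge\vartheta^\ell$ at one of the $\ell+1$ extremal points of $T_\ell$ rescaled to $[\alpha,1]$. Some such polynomial satisfies $|g|\le2\vartheta^\ell$ on all of $[\alpha,1]$. Note that $\vartheta\ge1/2$ when $\kappa\ge10$.

**Remez inequality** (Brudnyi and Ganzburg, 1973). Let $\mathcal B\subset\mathbb R^n$ be a convex body and let $0<\eta<1$. Let $E\subset\mathcal B$ be measurable with $|E|\ge(1-\eta^n)|\mathcal B|$. Then every real polynomial $f$ of degree at most $\ell$ satisfies
$$\max_{\mathcal B}|f|\le T_\ell\Big(\frac{1+\eta}{1-\eta}\Big)\sup_E|f|.$$
For $\eta\le1/4$, the factor is at most $\big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\big)^\ell\le e^{3\ell\sqrt\eta}$.

### C.1 Reduction to low-rank tasks

Fix $\mathbf A\in\mathcal H_k^+$. Let $h=L/k$ and $r=\min\{2k,d\}$, and define
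$$F(\Sigma)=(I-\Sigma A_1)\cdots(I-\Sigma A_k),\qquad f(G)=\|F(\Sigma_G)^h\|_F^2,\qquad f^*=\max_{\|G\|\le1}f(G).$$
The matrix in (1) is $\Sigma^{-1/2}F(\Sigma)^h\Sigma^{1/2}$. So $\mathcal L^\Sigma$ and $\|F(\Sigma)^h\|_F^2$ are within a factor $\kappa$ of each other.

**Lemma 5.** *We have $f^*>0$ and $\mathcal L^{\max}(\mathbf A)\le(\kappa/\gamma)^{O(m)}e^{\gamma L/2}f^*$.*

*Proof.* Let $\rho$ be the largest spectral radius of $F(\Sigma)$ over $\Sigma\in\mathcal S$. The polynomial $s\mapsto\det F(sI)$ has degree at most $kd$ and equals $1$ at $0$. Chebyshev's inequality gives $\rho^d\ge2^{-kd}$, so $\rho\ge2^{-k}$.

We next show that a low-rank task attains $\rho$. Choose $\Sigma\in\mathcal S$ and a nonzero $v\in\mathbb C^d$ with $F(\Sigma)v=\lambda v$ and $|\lambda|=\rho$. When $F(\Sigma)v$ is evaluated from right to left, $\Sigma$ is applied to $k$ vectors. Let $\mathcal V\subset\mathbb R^d$ be the span of their real and imaginary parts, so that $\dim\mathcal V\le r$.

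Put $K=(\Sigma-\alpha I)/(1-\alpha)$. Choose $Y\in\mathbb R^{d\times r}$ with orthonormal columns whose span contains $K^{1/2}\mathcal V$, and set $G=K^{1/2}Y$. Then $\|G\|\le1$, and
$$GG^\top x=K^{1/2}YY^\top K^{1/2}x=Kx\qquad\text{for }x\in\mathcal V .$$
Thus $\Sigma_G$ agrees with $\Sigma$ on $\mathcal V$, and $F(\Sigma_G)v=\lambda v$. It follows that $f^*\ge\rho^{2h}>0$.

If $2k\ge d$, every task has the form $\Sigma_G$. Then $\mathcal L^{\max}\le\kappa f^*$, and we are done.

Otherwise $m=dk$. For any task $\Sigma$, the matrix $F=F(\Sigma)$ satisfies $\|F\|\le(1+\kappa)^k\le\kappa^{2k}\rho$. On the circle $|z|=e^{\gamma/4}\rho$,
$$\|(zI-F)^{-1}\|\le\frac{\|zI-F\|^{d-1}}{|\det(zI-F)|}\le\frac{(|z|+\|F\|)^{d-1}}{(|z|-\rho)^d}.$$
Cauchy's formula gives
$$\|F^h\|\le|z|^h\Big(\frac{|z|+\|F\|}{|z|-\rho}\Big)^d\le e^{\gamma h/4}\rho^h\Big(\frac{8\kappa^{2k}}\gamma\Big)^d .$$
The lemma follows from $\mathcal L^\Sigma\le\kappa d\|F^h\|^2$ and $\rho^{2h}\le f^*$. ∎

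### C.2 Proof of Theorem 3

The function $f$ is a polynomial of degree at most $4L$ in $dr\le2m$ variables, and $G$ is uniform on a convex body. Let $E=\{G:f(G)<e^{-\gamma L/2}f^*\}$ and $\eta=(\gamma/48)^2$. If $E$ had probability at least $1-\eta^{dr}$, the Remez inequality would give $f^*\le e^{\gamma L/4}e^{-\gamma L/2}f^*$. This is impossible, so
$$\Pr\big[f(G)\ge e^{-\gamma L/2}f^*\big]\ge\varepsilon:=(\gamma/48)^{4m}. \tag{7}$$
Hence $\mathcal L^{P_k}\ge\kappa^{-1}\varepsilon e^{-\gamma L/2}f^*$. Together with Lemma 5, this proves (2).

For the sampling statement, consider the sets $\{G:f(G)\ge\theta\}$ as $\mathbf A$ and $\theta$ vary. They are defined by one polynomial inequality of degree $O(L)$ with $kd^2+1$ real parameters. A class defined by one inequality of degree $\ell$ with $n$ parameters has VC dimension $O(n\log(2\ell))$ (Goldberg and Jerrum, 1995). Our class therefore has VC dimension $V=O(kd^2\log(2L))$.

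By the theorem of Vapnik and Chervonenkis (1971), a sample of size
$$O\big(\varepsilon^{-2}(V\log(1/\varepsilon)+\log(1/\delta))\big)$$
estimates the probabilities of all these sets within $\varepsilon/2$, with probability at least $1-\delta$. This size is at most $(\kappa/\gamma)^{Cm}k\log(2L/\delta)$. On that event, (7) holds for the empirical distribution and every $\mathbf A$, with $\varepsilon/2$ in place of $\varepsilon$. Inequality (2) follows as before. ∎

### C.3 Proofs of Corollaries 1 and 2

Let $c,C$ be the constants of Theorem 2. Choose $C'$ so that $L\ge C'\log d$ implies $e^{cL/\kappa}\ge Cd$.

*Lower bound in Corollary 1.* Part 2 of Theorem 2, with $\Lambda=e^{cL/\kappa}$, gives
$$\mathrm{Rob}_L(\mathcal H)\ge\big(e^{-cL/\kappa}+e^{-M}\big)^{-1}.$$
Since $M\ge cm/\kappa^3$, the claim holds with $c'=c/(2\kappa^3)$ once $C'$ is large.

*Upper bound in Corollary 1.* For $L>m$, apply Theorem 3 with $\gamma=m/L$. For $L\le m$, let $P$ be uniform on the tasks $sI$ at the $L+1$ Chebyshev extremal points. Each diagonal entry of $F(sI)^h$ is a polynomial of degree at most $L$ that equals $1$ at $0$. Therefore $\mathcal L^P\ge d\,4^{-L}/(L+1)$, while $\mathcal L^{\max}\le d(1+\kappa)^{2L}$. The logarithm of the ratio is $O(L\log\kappa)$, and $m\log(1+L/m)\ge L\log2$ in this range.

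*Corollary 2.* Part 1 follows from Corollary 1. For part 2, note that $e^{c'm}\le e^M$. Part 1 of Theorem 2 then gives a model with $\mathcal L^{\max}\ge e^{cL/\kappa}>e^{\gamma L}$ and $\mathcal L^P\le1$. For part 3, apply Theorem 3 with $\gamma/2$ and $\delta=1/2$, and take $C''$ large enough that $(2\kappa/\gamma)^{Cm}\le e^{\gamma L/2}$. ∎

## D Proof of Theorem 4

Let $\nu$ be the law of $s$. Let $s_1<\dots<s_L$ be the zeros of the degree-$L$ orthogonal polynomial for the measure $s\,d\nu(s)$. They lie in $(\alpha,\beta)$. Define
$$p(s)=\prod_{t=1}^L(1-s/s_t),\qquad A_t=\mathrm{diag}\big(s_t^{-1},\ s_{L+1-t}^{-1},\ s_t^{-1},\dots,s_t^{-1}\big).$$
Then $\mathbf A\in\mathcal H_L$ and $\prod_t(I-sA_t)=p(s)I$.

**Optimality.** Any polynomial $g$ of degree at most $L$ with $g(0)=1$ has the form $p(s)+s\,q(s)$ with $\deg q<L$. Orthogonality gives $\int p(s)\,s\,q(s)\,d\nu=0$, so $\int g^2d\nu\ge\int p^2d\nu$.

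For arbitrary weights, each diagonal entry of the product in (1) at $\Sigma=sI$ is such a polynomial $g$. Every model therefore has training loss at least $d\int p^2d\nu$, and $\mathbf A$ attains this value. Comparing $p$ with the rescaled Chebyshev polynomial gives $\mathcal L^P(\mathbf A)\le4d\vartheta^{2L}$.

**Divergence.** Put $a=(\beta+\alpha)/2$ and $b=(\beta-\alpha)/2$, and let
$$\Sigma_0=\begin{pmatrix}a&b\\b&a\end{pmatrix}\oplus\alpha I_{d-2}\in\mathcal S .$$
Write $s_t=a+bx_t$. On the first two coordinates,
$$|\det N[A_t]|=\frac{|(s_t-a)(s_{L+1-t}-a)-b^2|}{s_ts_{L+1-t}}=\frac{b^2(1-x_tx_{L+1-t})}{s_ts_{L+1-t}} .$$

The theorem of Erdős and Turán (1940) states that, for a weight that is positive almost everywhere on $[-1,1]$, the zeros of its orthogonal polynomials converge in distribution to the arcsine law. That law has a continuous and strictly increasing distribution function, so $\max_t|x_t+\cos(\pi t/L)|\to0$. In particular, $\max_t|x_t+x_{L+1-t}|\to0$.

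For arcsine-distributed $x$ and $z\notin[-1,1]$, we have the standard formula
$$\mathbb E\log|z-x|=\log\frac{|z+\sqrt{z^2-1}|}2,$$
with the branch for which the numerator exceeds one. Taking $z=i$ and $z=-a/b$ gives
$$\mathbb E\log(1+x^2)=2\log\frac{1+\sqrt2}2,\qquad\mathbb E\log(a+bx)=2\log\frac{\sqrt\alpha+\sqrt\beta}2 .$$
Consequently,
$$\frac1L\sum_{t=1}^L\log|\det N[A_t]|\ \longrightarrow\ 2\log b+2\log\frac{1+\sqrt2}2-4\log\frac{\sqrt\alpha+\sqrt\beta}2=2\log\big((1+\sqrt2)\vartheta\big).$$
Applying $\|B\|_F^2\ge2|\det B|$ to the leading $2\times2$ block of the product in (1) proves the bound on $\mathcal L^{\Sigma_0}$. Finally, $(1+\sqrt2)\vartheta>1$ holds exactly when $\sqrt\kappa>1+\sqrt2$, that is, when $\kappa>3+2\sqrt2$. ∎
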